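# A short proof of joint asymptotic normality for multi-class Euclidean discriminant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [10] proved the joint asymptotic normality of Euclidean distance-based discriminant functions in high dimensions by a martingale central limit theorem. We give an elementary proof, which conditions on the test observation and applies one Taylor estimate twice. The setting is a linear model with independent entries of bounded fourth moment, growing sample sizes, comparable and non-spiked covariance matrices, and mean differences with no dominant coordinate. One assumption in [10] is printed without a square, and we show that the theorem is false in that literal form. Our hypotheses cover the corrected form, and also the printed form when the variances of the discriminant functions stay away from zero. For a fixed non-normal distribution of the entries, our condition on the mean differences is necessary, given the other hypotheses.

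*AMS 2010 Mathematics Subject Classification.* 62H30, 60F05.

*Key words and phrases.* Asymptotic normality, characteristic function, Euclidean distance-based classifier, multi-class classification.

## §1. Introduction

Suppose that a $p$-dimensional observation $\boldsymbol X$ is to be assigned to one of the populations $G_1,\dots,G_q$, where $q\ge2$ is fixed. From $G_k$ we have a training sample of size $n_k\ge2$, with sample mean $\overline{\boldsymbol X}_k$ and unbiased sample covariance matrix $S_k$. The bias-corrected Euclidean rule (Chan and Hall [3], Aoshima and Yata [1]) chooses $G_1$ when all of

$$
U_{j1}=\|\boldsymbol X-\overline{\boldsymbol X}_j\|^2-\|\boldsymbol X-\overline{\boldsymbol X}_1\|^2-\frac{\operatorname{tr}(S_j)}{n_j}+\frac{\operatorname{tr}(S_1)}{n_1},\qquad j=2,\dots,q,
$$

are positive. For $\boldsymbol X$ drawn from $G_1$, the misclassification probability is therefore

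$$
e_1=1-\Pr(U_{21}>0,\dots,U_{q1}>0),
$$

which depends on the joint law of the $U_{j1}$.

Aoshima and Yata [1] obtained the asymptotic normality of a single $U_{j1}$ when the mean difference contributes negligibly to its variance. In [2, Theorem 3.2] they allowed a non-negligible contribution. Li and Yao [7] treated a related two-class rule with a common diagonal covariance matrix, and Watanabe et al. [9] studied the estimation of the two-class error. Joint normality appears in the technical report of Hyodo, Yamada and Furukawa [6], and is Theorem 1 of Watanabe, Seo and Hyodo [10]. That theorem is our subject.

The proof in [10] conditions on the training means and forms a martingale over the $p$ coordinates of $\boldsymbol X$. It requires two limits, which are stated there without the calculations. One concerns the conditional variance, a non-centred quadratic form in all $q$ training means with cross terms between classes. The other concerns the sum of the fourth moments of increments with random coefficients.

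We condition on $\boldsymbol X$ instead. The leading part of the statistic is then linear in the training data, and *each coefficient is repeated at least $\min_k n_k$ times*. No coefficient can dominate, whatever the value of $\boldsymbol X$, so the fourth-moment sum is not needed. The classes are conditionally independent, so there are no cross terms. The conditional variance is one quadratic form in $\boldsymbol X$, and the non-spiked assumption bounds its variance directly. The only limit theorem used is Lévy's continuity theorem.

The ingredients are not new. The reduction to a leading bilinear term and the condition on the mean differences are in [2, Section 3.1]. As we recall it, the univariate proof in [1] also sums over the training observations, but through a martingale central limit theorem. Combining a conditional normal limit with an unconditional one is a familiar device in two-phase sampling (Chen and Rao [4]). Conditioning a bilinear form on one argument is also standard; see Liu [8] for a recent use. Our contribution is to arrange these ideas into a short, complete proof of the joint limit.

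Section 2 contains the theorem, its proof and the resulting approximation of $e_1$. Section 3 examines the condition on the mean differences, and Section 4 concludes.

## §2. Main result

Throughout, $j,j'\in\{2,\dots,q\}$ and $k\in\{1,\dots,q\}$. All parameters may depend on $p$, and limits are taken as $p\to\infty$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry of a vector.

### 2.1. Model and moments

Let $G_k$ have mean $\boldsymbol\mu_k$ and covariance matrix $\Sigma_k\ne O$, and put $\Gamma_k=\Sigma_k^{1/2}$. The test and training observations are

$$
\boldsymbol X=\boldsymbol\mu_1+\Gamma_1\boldsymbol Z,\qquad
\boldsymbol X_{kt}=\boldsymbol\mu_k+\Gamma_k\boldsymbol Z_{kt}\quad(t=1,\dots,n_k).
$$

All entries of $\boldsymbol Z=(z_1,\dots,z_p)^\top$ and of the $\boldsymbol Z_{kt}$ are independent, with mean $0$, variance $1$ and fourth moment at most a constant $\kappa\ge1$. This includes the i.i.d. model of [10]. Set

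$$
n=\min_k n_k,\qquad
\boldsymbol\delta_{1j}=\boldsymbol\mu_1-\boldsymbol\mu_j,\qquad
\Delta_{1j}=\|\Gamma_1\boldsymbol\delta_{1j}\|^2,\qquad
\Delta_{j1}=\|\Gamma_j\boldsymbol\delta_{1j}\|^2 .
$$

Write $\boldsymbol Y=\Gamma_1\boldsymbol Z$, $\boldsymbol Y_{kt}=\Gamma_k\boldsymbol Z_{kt}$ and $\overline{\boldsymbol Y}_k=n_k^{-1}\sum_t\boldsymbol Y_{kt}$. Expanding the squares gives $U_{j1}=\|\boldsymbol\delta_{1j}\|^2+L_j+N_j$, where

$$
L_j=2\boldsymbol Y^\top(\boldsymbol\delta_{1j}+\overline{\boldsymbol Y}_1-\overline{\boldsymbol Y}_j),\qquad
N_j=W_j-W_1-2\boldsymbol\delta_{1j}^\top\overline{\boldsymbol Y}_j,
$$

$$
W_k=\|\overline{\boldsymbol Y}_k\|^2-\frac{\operatorname{tr}(S_k)}{n_k}
=\frac{2}{n_k(n_k-1)}\sum_{t<t'}\boldsymbol Y_{kt}^\top\boldsymbol Y_{kt'} .
$$

The terms $\boldsymbol Y^\top\boldsymbol\delta_{1j}$, $\boldsymbol Y^\top\boldsymbol Y_{kt}$, $\boldsymbol\delta_{1j}^\top\boldsymbol Y_{jt}$ and $\boldsymbol Y_{kt}^\top\boldsymbol Y_{kt'}$ have mean zero. Two such terms that involve different sets of random vectors are uncorrelated, because some centred vector occurs exactly once in their product. Hence $\sigma_j^2:=\operatorname{var}(U_{j1})=\mathrm E(L_j^2)+\mathrm E(N_j^2)$, with

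$$
\begin{aligned}
\mathrm E(L_j^2)&=4\left\{\Delta_{1j}+\frac{\|\Sigma_1\|_F^2}{n_1}+\frac{\operatorname{tr}(\Sigma_1\Sigma_j)}{n_j}\right\},\\
\mathrm E(N_j^2)&=\frac{4\Delta_{j1}}{n_j}+\frac{2\|\Sigma_1\|_F^2}{n_1(n_1-1)}+\frac{2\|\Sigma_j\|_F^2}{n_j(n_j-1)} .
\end{aligned}\tag{2.1}
$$

For $j\ne j'$ we likewise have

$$
\sigma_{jj'}:=\mathrm E(L_jL_{j'})=4\left\{\boldsymbol\delta_{1j}^\top\Sigma_1\boldsymbol\delta_{1j'}+\frac{\|\Sigma_1\|_F^2}{n_1}\right\}.
$$

Define

$$
T_j=\frac{U_{j1}-\|\boldsymbol\delta_{1j}\|^2}{\sigma_j},\qquad \boldsymbol T=(T_2,\dots,T_q)^\top .
$$

Let $R$ have unit diagonal and off-diagonal entries $\sigma_{jj'}/(\sigma_j\sigma_{j'})$, as in [10]. The off-diagonal entries of $\operatorname{cov}(\boldsymbol T)$ exceed those of $R$ by $\mathrm E(W_1^2)/(\sigma_j\sigma_{j'})\le1/\{2(n_1-1)\}$, so either matrix may be used in the limits below.

### 2.2. Asymptotic normality

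We use the following conditions, for all $j$ and $k$.

- **(B1)** $n\to\infty$.
- **(B2)** $\Delta_{j1}=O(\Delta_{1j})$ and $\|\Sigma_j\|_F^2=O(\operatorname{tr}(\Sigma_1\Sigma_j))$.
- **(B3)** $\sqrt{\operatorname{tr}\{(\Sigma_1\Sigma_k)^2\}}=o(\operatorname{tr}(\Sigma_1\Sigma_k))$.
- **(B4)** $\|\Gamma_1\boldsymbol\delta_{1j}\|_\infty=o(\sigma_j)$.

For comparison, the assumptions of [10] are as follows, where $\asymp$ means that the ratio stays away from $0$ and $\infty$.

- **(A1)** $n\to\infty$ and $n_j\asymp n_1$.
- **(A2)** $\operatorname{tr}(\Sigma_1\Sigma_j)\asymp\|\Sigma_1\|_F^2\asymp\|\Sigma_j\|_F^2$ and $\Delta_{j1}\asymp\Delta_{1j}$.
- **(A3)** Condition (B3) holds, and $H_j=o(\Delta_{1j})$.

Here $H_j=\sum_{s=1}^p(\Gamma_1\boldsymbol\delta_{1j})_s^4$. In [10] it is written as the trace of a Hadamard product, with an undefined matrix $\Gamma_1$ that we read as $\Sigma_1^{1/2}$.

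Clearly (A1)–(A3) imply (B1)–(B3). The condition $H_j=o(\Delta_{1j})$ is not scale invariant and appears to be a misprint for $H_j=o(\Delta_{1j}^2)$; Section 3 shows that some correction is unavoidable. Since

$$
\|\Gamma_1\boldsymbol\delta_{1j}\|_\infty^4\le H_j\qquad\text{and}\qquad\Delta_{1j}\le\sigma_j^2,
$$

the corrected condition implies (B4). So does the printed condition if $\liminf\sigma_j>0$. In both cases the next theorem contains Theorem 1 of [10], whose statement presupposes that $\lim R$ exists.

**Theorem 1.** *Under (B1)–(B4), for every fixed $\boldsymbol\beta=(\beta_2,\dots,\beta_q)^\top\in\mathbb R^{q-1}$,*

$$
\mathrm E\,e^{\mathrm i\boldsymbol\beta^\top\boldsymbol T}-e^{-\boldsymbol\beta^\top R\boldsymbol\beta/2}\to0 .
$$

*In particular, if $R$ converges, then $\boldsymbol T$ converges in distribution to $\mathcal N_{q-1}(\boldsymbol 0,\lim R)$. If $\boldsymbol Z$ is normal, (B4) may be omitted.*

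We need only the following classical estimate.

**Lemma 1.** *Let $\boldsymbol\xi$ have independent entries with mean $0$, variance $1$ and fourth moment at most $\kappa$. For every non-random vector $\boldsymbol a$,*

$$
\bigl|\mathrm E\,e^{\mathrm i\boldsymbol a^\top\boldsymbol\xi}-e^{-\|\boldsymbol a\|^2/2}\bigr|\le\kappa\|\boldsymbol a\|_\infty\|\boldsymbol a\|^2 .
$$

*Proof.* Taylor's formula gives $|\mathrm E\,e^{\mathrm iu\xi_s}-1+u^2/2|\le\kappa|u|^3/6$. For a standard normal variable it gives $|e^{-u^2/2}-1+u^2/2|\le|u|^3/3$. Thus $|\mathrm E\,e^{\mathrm ia_s\xi_s}-e^{-a_s^2/2}|\le\kappa|a_s|^3$. Now use $|\prod x_s-\prod y_s|\le\sum|x_s-y_s|$, valid when all $|x_s|,|y_s|\le1$. □

*Proof of Theorem 1.* Put $L=\sum_j\beta_jL_j/\sigma_j$. By (2.1), (B1) and (B2), $\mathrm E(N_j^2)=O(\sigma_j^2/n)=o(\sigma_j^2)$. Hence $\boldsymbol\beta^\top\boldsymbol T-L\to0$ in mean square, and

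$$
\boldsymbol\beta^\top R\boldsymbol\beta-\mathrm E(L^2)=\sum_j\beta_j^2\,\mathrm E(N_j^2)/\sigma_j^2\to0 .
$$

It therefore suffices to show that $\mathrm E\,e^{\mathrm iL}-e^{-\mathrm E(L^2)/2}\to0$.

Let $c_j=-2\beta_j/\sigma_j$, $c_1=-\sum_jc_j$ and $\boldsymbol b=-\sum_jc_j\Gamma_1\boldsymbol\delta_{1j}$. Then

$$
L=\boldsymbol b^\top\boldsymbol Z+\sum_{k=1}^q\sum_{t=1}^{n_k}\Bigl(\frac{c_k}{n_k}\Gamma_k\boldsymbol Y\Bigr)^{\!\top}\boldsymbol Z_{kt}
=\boldsymbol b^\top\boldsymbol Z+\boldsymbol a^\top\boldsymbol\xi ,
$$

where $\boldsymbol\xi$ stacks all the $\boldsymbol Z_{kt}$ and $\boldsymbol a$ stacks their coefficient vectors. The vector $\boldsymbol a$ is a function of $\boldsymbol Z$, and each of its entries is repeated at least $n$ times. Consequently

$$
\|\boldsymbol a\|_\infty^2\le\frac Qn,\qquad\text{where}\quad
Q=\|\boldsymbol a\|^2=\boldsymbol Z^\top M\boldsymbol Z,\quad
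M=\sum_k\frac{c_k^2}{n_k}\Gamma_1\Sigma_k\Gamma_1 .
$$

Let $m=\mathrm E(Q)=\operatorname{tr}(M)$. We have $\|\boldsymbol b\|^2+m=\mathrm E(L^2)\le(\sum_j|\beta_j|)^2$, so $\|\boldsymbol b\|$ and $m$ are bounded. The triangle inequality and (B3) give

$$
\|M\|_F\le\sum_k\frac{c_k^2}{n_k}\sqrt{\operatorname{tr}\{(\Sigma_1\Sigma_k)^2\}}\le o(1)\,m\to0 .
$$

The summands of $Q-m=\sum_sM_{ss}(z_s^2-1)+2\sum_{s<s'}M_{ss'}z_sz_{s'}$ are uncorrelated, so $\operatorname{var}(Q)\le2\kappa\|M\|_F^2\to0$. In particular, $\mathrm E(Q^2)$ is bounded.

Apply Lemma 1 conditionally on $\boldsymbol Z$, and use $|e^{-Q/2}-e^{-m/2}|\le|Q-m|/2$. This gives

$$
\bigl|\mathrm E(e^{\mathrm i\boldsymbol a^\top\boldsymbol\xi}\mid\boldsymbol Z)-e^{-m/2}\bigr|
\le\frac{\kappa Q^{3/2}}{\sqrt n}+\frac{|Q-m|}{2},
$$

and the expectation of the right-hand side tends to $0$. Multiplying the difference by $e^{\mathrm i\boldsymbol b^\top\boldsymbol Z}$ and taking expectations, we obtain

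$$
\mathrm E\,e^{\mathrm iL}=e^{-m/2}\,\mathrm E\,e^{\mathrm i\boldsymbol b^\top\boldsymbol Z}+o(1).\tag{2.2}
$$

Finally, $\|\boldsymbol b\|_\infty\to0$ by (B4), so Lemma 1 gives $\mathrm E\,e^{\mathrm i\boldsymbol b^\top\boldsymbol Z}=e^{-\|\boldsymbol b\|^2/2}+o(1)$. For normal $\boldsymbol Z$ this holds exactly, without (B4). As $\|\boldsymbol b\|^2+m=\mathrm E(L^2)$, the first assertion follows. The second follows from Lévy's continuity theorem. □

### 2.3. The misclassification probability

Let $\boldsymbol r$ have entries $r_j=\|\boldsymbol\delta_{1j}\|^2/\sigma_j$, and let $\boldsymbol V\sim\mathcal N_{q-1}(\boldsymbol 0,R)$. With inequalities read coordinatewise, the error and its approximation in [10] are

$$
e_1=1-\Pr(\boldsymbol T+\boldsymbol r>\boldsymbol 0),\qquad
\tilde e_1=1-\Pr(\boldsymbol V+\boldsymbol r>\boldsymbol 0).
$$

**Corollary 1.** *Under (B1)–(B4), $e_1-\tilde e_1\to0$, whether or not $R$ converges.*

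*Proof.* Every subsequence has a further subsequence along which $R\to R_0$ and $\boldsymbol r\to\boldsymbol r_0\in[0,\infty]^{q-1}$. Along it, both $\boldsymbol T$ and $\boldsymbol V$ converge in distribution to $\boldsymbol V_0\sim\mathcal N_{q-1}(\boldsymbol 0,R_0)$. The coordinates of $\boldsymbol V_0$ are standard normal, so almost surely no coordinate of $\boldsymbol V_0+\boldsymbol r_0$ vanishes. By the continuous mapping theorem, both $e_1$ and $\tilde e_1$ tend to $1-\Pr(\boldsymbol V_0+\boldsymbol r_0>\boldsymbol 0)$. □

## §3. The condition on the mean differences

This section is not needed for Theorem 1. It explains why we use (B4) in place of the condition printed in (A3).

**Example 1.** Take $q=2$, $n_1=n_2=p$, $\Sigma_1=\Sigma_2=p^{-2}I_p$ and $\boldsymbol\delta_{12}=(1,0,\dots,0)^\top$. Let all entries be $\pm1$ with equal probability. Then

$$
\Delta_{12}=\Delta_{21}=p^{-2},\qquad H_2=p^{-4},\qquad
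\|\Sigma_1\|_F^2=p^{-3},\qquad\|\Sigma_1^2\|_F=p^{-7/2},
$$

so (A1)–(A3) hold as printed, and $R=1$. By (2.1), $\sigma_2^2=4p^{-2}+O(p^{-3})$. The single term $2\boldsymbol Y^\top\boldsymbol\delta_{12}=2z_1/p$ has variance $4p^{-2}$ and is uncorrelated with the rest of $U_{21}$. Hence $T_2=z_1+o_p(1)$, and the limit is a two-point law. The literal statement in [10] is therefore false.

The next result shows that (B4) cannot be weakened.

**Proposition 1.** *Assume (B1)–(B3), and let the entries be i.i.d. with a non-normal law that does not depend on $p$. If every $T_j$ converges in distribution to $\mathcal N(0,1)$, then (B4) holds.*

*Proof.* Fix $j$, and let $\boldsymbol b$ and $m$ be the quantities in the proof of Theorem 1 for the $j$-th coordinate vector $\boldsymbol\beta$. Then $\boldsymbol b=2\Gamma_1\boldsymbol\delta_{1j}/\sigma_j$ and $\|\boldsymbol b\|^2+m\le1$. Formula (2.2) was obtained without (B4). Applying it to all multiples of $\boldsymbol\beta$ shows that $\boldsymbol b^\top\boldsymbol Z+\sqrt m\,g$ converges in distribution to $\mathcal N(0,1)$, where $g$ is standard normal and independent of $\boldsymbol Z$.

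Suppose that (B4) fails for this $j$. Along a subsequence there are indices $s=s(p)$ with $b_s\to\theta\ne0$. Write

$$
\boldsymbol b^\top\boldsymbol Z+\sqrt m\,g=b_sz_s+\eta .
$$

Here $\eta$ is independent of $z_s$ and $\mathrm E(\eta^2)\le1$, so $\eta$ converges in distribution along a further subsequence. Thus $\mathcal N(0,1)$ is the convolution of the law of $\theta z_1$ with another law. Cramér's theorem [5] states that if a sum of two independent random variables is normal, then each is normal or constant. Hence $z_1$ is normal, a contradiction. □

For i.i.d. entries with a fixed law, Theorem 1 therefore covers every case in which the printed hypotheses and the conclusion of [10, Theorem 1] both hold. If the law is normal, (B4) is not needed. Otherwise (B4) is forced by the conclusion.

## §4. Conclusion

Under (B1)–(B4), the joint asymptotic normality of the Euclidean discriminant functions follows from one variance bound and two applications of a Taylor estimate. This recovers the theorem of [10], with its last assumption corrected, and does not require comparable sample sizes. It also shows that the normal approximation $\tilde e_1$ has vanishing error. We have not studied the plug-in estimator of $\tilde e_1$ proposed in [10].
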